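# A Single Empirical Process for Bounding the Error of Probabilistic Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Law et al. (2019) learn a low-dimensional embedding whose soft cluster assignments imitate a teacher model, and they give a finite sample bound on its excess error. Their proof applies Rademacher complexity bounds separately to the loss and to every coordinate of every cluster centre. We give a shorter proof that treats all of these quantities as one vector. The proof is self-contained, and its probabilistic part uses only convexity, Markov's inequality and a union bound. It yields both parts of the original theorem under the original assumptions, with a better dependence on the embedding dimension.

## 1 Introduction

A classifier assigns to each example a probability distribution over $k$ categories. *Dimensionality Reduction of Probabilistic Representations* (DRPR), due to Law et al. (2019), embeds the examples in $\mathbb R^d$ so that these distributions can be approximately recovered from distances to $k$ cluster centres. Theorem 1 of that paper states that the embedding learned from $n$ examples is within $O(n^{-1/2})$ of the best one in the function space.

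However, the centres are computed from the training sample, so the training objective is not an average of independent terms. The original proof deals with this by controlling $1+kd$ scalar empirical processes and $k$ random denominators. It passes through five intermediate results and quotes both a Talagrand-type concentration theorem and Dudley's bound on Rademacher complexity.

**Proposed approach:** We remove the part of the loss that does not depend on the embedding. We then stack what remains with the numerators and denominators of all the centres. Since the teacher's probabilities sum to one, this vector-valued function has, up to an absolute constant, the same bound as the embedding, and it is Lipschitz in the embedding with an absolute constant. One uniform deviation bound for it proves the theorem.

**Contributions:** (1) We reduce the theorem, deterministically, to a single empirical process. (2) We prove the required deviation bound directly, without symmetrization, Rademacher complexity or a concentration theorem for suprema. (3) We show that the last term of each original bound suffices by itself, and we lower the factor $d^{3/2}$ in the second bound to $d^{1-\alpha/2}$.

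## 2 Theoretical Analysis

### 2.1 Setup and assumptions

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\|f\|=\sup_{x\in\mathcal X}|f(x)|$ for the norm that Law et al. call $\|\cdot\|_{\infty,2}$. All functions are measurable. For a distribution $\nu$ on $\mathcal X$ and a sample $X_1,\dots,X_n$, let

$$Pf=\int f\,\mathrm d\nu,\qquad P_nf=\frac1n\sum_{i=1}^nf(X_i),\qquad Df=P_nf-Pf .$$

**Prediction function:** The teacher is a fixed map $\phi=(\phi_1,\dots,\phi_k)$ on $\mathcal X$, with priors $\pi_c=P\phi_c$. The student is chosen from a space $\mathcal G$ of maps $g:\mathcal X\to\mathbb R^d$. Its true and empirical centres are

$$\mu_c(g)=\frac{P(\phi_cg)}{\pi_c},\qquad \hat\mu_c(g)=\frac{P_n(\phi_cg)}{P_n\phi_c},$$

where we take $\hat\mu_c(g)=0$ if $P_n\phi_c=0$. Its prediction is

$$\psi_g(x;c)=\frac{\pi_c\exp(-|g(x)-\mu_c(g)|^2)}{\sum_b\pi_b\exp(-|g(x)-\mu_b(g)|^2)} .$$

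Replacing each $\mu_c$ by $\hat\mu_c$ defines $\hat\psi_g$. As in the original theorem, both use the exact priors.

**Optimization problem:** The true discrepancy, the training objective and the learned embedding are

$$\Delta(g)=P\,\mathsf{KL}(\phi\,\|\,\psi_g),\qquad \hat\Delta_n(g)=P_n\mathsf{KL}(\phi\,\|\,\hat\psi_g),\qquad \hat g\in\operatorname*{argmin}_{g\in\mathcal G}\hat\Delta_n(g).$$

The excess error is $\mathcal E=\Delta(\hat g)-\inf_{g\in\mathcal G}\Delta(g)$.

Let $\mathcal N(\varepsilon)$ be the least number of $\|\cdot\|$-balls of radius $\varepsilon$ that cover $\mathcal G$, and let

$$\mathcal J(\varepsilon)=\int_0^\varepsilon\sqrt{\log (2\mathcal N(u))}\,\mathrm du .$$

The following assumptions are those of Law et al. (2019).

**Assumption A1 (Samples)** The points $X_1,\dots,X_n$ are independent with common law $\nu$.

**Assumption A2 (Bounded Function Space)** Every $g\in\mathcal G$ takes its values in $[-L,L]^d$, where $L>0$.

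We only use the consequence $\|g\|\le R$, where $R=L\sqrt d$.

**Assumption A3 (Teacher)** Each $\phi(x)$ is a probability vector, and $\pi_{\min}=\min_c\pi_c>0$.

In particular $\sum_c\phi_c(x)^2\le1$. This is what allows all $k$ centres to be treated together at no cost.

**Assumption A4 (Metric Entropy)** For some $B>0$ and $\alpha\in(0,1)$, the bound $\log\mathcal N(\varepsilon)\le(B/\varepsilon)^{2\alpha}$ holds at every $\varepsilon>0$.

### 2.2 The error bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under A1–A3, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E\le\frac{CR}{\pi_{\min}\sqrt n}\Big[\mathcal J(R)+R\sqrt{\log(2/\delta)}\Big].\tag{1}$$

*On the same event,*

$$\mathcal E\le\frac{CL\sqrt d}{\pi_{\min}}\left[\frac{d\,\mathcal J(2L)}{\sqrt n}+L\sqrt{\frac{d\log(k/\delta)}{n}}\right],\tag{2}$$

*and, if A4 also holds,*

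$$\mathcal E\le\frac{2C}{\pi_{\min}}\left[\frac{L^{2-\alpha}B^\alpha d^{1-\alpha/2}}{1-\alpha}+L^2d\right]\sqrt{\frac{\log(k/\delta)}{n}} .\tag{3}$$

This contains Theorem 1 of Law et al. (2019), whose constants $c_1,\dots,c_4$ are unspecified. Their first bound is (2), with $c_2$ in place of $C$, plus the nonnegative terms

$$\frac{64\sqrt2L\sqrt d}{\sqrt n}\,\mathcal J\!\left(\frac{16dL^2+2\log_2k}{16L\sqrt d}\right)+c_1(dL^2+\log k)\sqrt{\frac{\log(1/\delta)}n}.$$

Their second bound is (3), with $c_4$ in place of $2C$ and the larger factor $d^{3/2}$ in place of $d^{1-\alpha/2}$, plus the nonnegative term

$$c_2\left[1+c_3(\alpha)\left(\frac{BL\sqrt d}{dL^2+\log k}\right)^{\alpha}\right](dL^2+\log k)\sqrt{\frac{\log(1/\delta)}n}.$$

The proof uses the Lipschitz estimates of Proposition 2 and the deviation bound of Lemma 3. Both are proved in Section 2.3.

*Proof.* **Removing the constant part of the loss.** For $a\in\mathbb R^k$, put

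$$\ell(x;a)=\sum_c\phi_c(x)a_c+\log\sum_c\pi_ce^{-a_c}.\tag{4}$$

Let $l_g(x)$ be its value at $a_c=|g(x)-\mu_c(g)|^2$, and define $\hat l_g(x)$ in the same way from $\hat\mu_c(g)$. Then

$$\mathsf{KL}(\phi\|\psi_g)=\mathsf{KL}(\phi\|\pi)+l_g,\qquad \mathsf{KL}(\phi\|\hat\psi_g)=\mathsf{KL}(\phi\|\pi)+\hat l_g .$$

The function $\mathsf{KL}(\phi\|\pi)$ is bounded and does not involve $g$. Hence $\hat g$ minimizes $P_n\hat l_g$, and

$$\mathcal E=Pl_{\hat g}-\inf_gPl_g\le2\sup_{g}|P_n\hat l_g-Pl_g|.\tag{5}$$

**Reducing to one process.** Define the nonrandom functions

$$F_g=\frac13\Big(\frac{l_g}{8R},\ \ \phi_1g,\dots,\phi_kg,\ \ R\phi\Big):\mathcal X\to\mathbb R^{1+kd+k}.$$

Since $P_n(\phi_cg)=\hat\mu_c(g)P_n\phi_c$, even when $P_n\phi_c=0$, we have

$$\pi_c\big(\hat\mu_c(g)-\mu_c(g)\big)=D(\phi_cg)-\hat\mu_c(g)\,D\phi_c .\tag{6}$$

We use Proposition 2(iii), then (6) together with $|\hat\mu_c(g)|\le R$ and $\pi_{\min}\le1$:

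$$
\begin{aligned}
|P_n\hat l_g-Pl_g|
&\le|Dl_g|+8R\max_c|\hat\mu_c(g)-\mu_c(g)|\\
&\le\frac{8R}{\pi_{\min}}\max_c\Big[\frac{|Dl_g|}{8R}+|D(\phi_cg)|+R|D\phi_c|\Big]
\le\frac{72R}{\pi_{\min}}\,|DF_g| .
\end{aligned}\tag{7}
$$

The last step holds because each of the three terms in brackets is the norm of a subvector of $3DF_g$.

**Upper bounding $\sup_g|DF_g|$.** Proposition 2(i)–(ii) and $\sum_c\phi_c^2\le1$ give

$$\|F_g\|^2\le\frac{1+1+1}{9}R^2,\qquad \|F_g-F_h\|^2\le\frac{4+1+0}{9}\|g-h\|^2 .$$

Lemma 3 therefore applies. Combined with (5) and (7), it proves (1) with $C=2\cdot72\cdot48$.

**Deducing (2) and (3).** If $k=1$, every discrepancy is zero. Otherwise $\log(2/\delta)\le\log(k/\delta)$. The integrand of $\mathcal J$ is nonincreasing, so $\mathcal J(R)\le\sqrt d\,\mathcal J(L)\le d\,\mathcal J(2L)$, which gives (2). Under A4,

$$\mathcal J(R)\le R\sqrt{\log2}+\frac{B^\alpha R^{1-\alpha}}{1-\alpha}.$$

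Substituting this in (1) and using $\frac12\le\sqrt{\log2}\le\sqrt{\log(k/\delta)}$ gives (3). $\square$

### 2.3 Technical tools

**Proposition 2.** *Under A2 and A3, all $g,h\in\mathcal G$ satisfy*

$$\text{(i) }\|l_g\|\le8R^2,\qquad\text{(ii) }\|l_g-l_h\|\le16R\|g-h\|,\qquad\text{(iii) }\|\hat l_g-l_g\|\le8R\max_c|\hat\mu_c(g)-\mu_c(g)| .$$

*Proof.* If every $a_c$ changes by at most $\eta$, the first sum in (4) changes by at most $\eta$, and the second is multiplied by a factor in $[e^{-\eta},e^\eta]$. So $\ell$ changes by at most $2\eta$.

The centres are weighted averages of values of $g$, or zero, so they lie in the ball of radius $R$ about the origin. Averaging also gives $|\mu_c(g)-\mu_c(h)|\le\|g-h\|$. For points $u,v,u',v'$ of that ball,

$$|u-v|^2\le4R^2,\qquad\big||u-v|^2-|u'-v'|^2\big|\le4R\big(|u-u'|+|v-v'|\big).$$

For (i), compare with $\ell(x;0)=0$ and take $\eta=4R^2$. For (ii), take $\eta=8R\|g-h\|$. For (iii), take $\eta=4R\max_c|\hat\mu_c(g)-\mu_c(g)|$. $\square$

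The next lemma is proved by chaining. Covers in the supremum norm do not depend on the sample, so we can apply Hoeffding's inequality for vectors (Lemma 4, proved in Appendix A) directly to each link of the chain.

**Lemma 3.** *Assume A1. Let $F_g:\mathcal X\to\mathbb R^m$, for $g\in\mathcal G$, be nonrandom functions with $\|F_g\|\le R$ and $\|F_g-F_h\|\le\|g-h\|$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{g\in\mathcal G}|DF_g|\le\frac{48}{\sqrt n}\Big[\mathcal J(R)+R\sqrt{\log(2/\delta)}\Big].$$

*Proof.* For $j\ge1$, let $r_j=2^{-j}R$ and $N_j=\mathcal N(r_j)$. We may assume $\mathcal J(R)<\infty$, so each $N_j$ is finite. Cover $\mathcal G$ by $N_j$ balls of radius $r_j$ and select a member of $\mathcal G$ in each. Every $g$ is then within $2r_j$ of a selected point $g_j$.

Define the links $f_1=F_{g_1}$ and $f_j=F_{g_j}-F_{g_{j-1}}$ for $j\ge2$. Then $\|f_j\|\le6r_j$, and $F_g=\sum_{j\ge1}f_j$ uniformly on $\mathcal X$. As $g$ varies, at most $N_j^2$ different functions occur as $f_j$.

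Apply Lemma 4 to each of these functions with $t_j=2\log(2N_j)+j\log(2/\delta)$. The total failure probability is at most

$$\sum_{j\ge1}2N_j^2e^{-t_j}=\frac12\sum_{j\ge1}(\delta/2)^j\le\delta .$$

Outside this countable union of events, every $g\in\mathcal G$ satisfies

$$\sqrt n\,|DF_g|\le\sum_{j\ge1}6r_j\sqrt{8t_j}\le24\sum_{j\ge1}r_j\Big(\sqrt{\log(2N_j)}+j\sqrt{\log(2/\delta)}\Big).$$

The claim follows from $r_j\sqrt{\log(2N_j)}\le2\int_{r_{j+1}}^{r_j}\sqrt{\log(2\mathcal N(u))}\,\mathrm du$ and $\sum_jjr_j=2R$. $\square$

## 3 Related Work

**Guarantees for centre-based models:** The only earlier proof of the theorem that we know is in Appendix A of Law et al. (2019). We retain their comparison between true and empirical centres. Parts (ii) and (iii) of Proposition 2 are their estimates, reproved here. Identity (6) rearranges their two-term decomposition of the centre error, and it is also standard in self-normalized importance sampling (Agapiou et al., 2017). What we add is the reduction to the single function $F_g$. It replaces their separate analyses of the loss, the numerators and the denominators, along with the union bounds over coordinates and clusters. Galanti et al. (2022) also analyze embeddings with estimated class centres, but they bound a different quantity, the few-shot error on new classes.

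Our argument avoids two faulty steps of the original proof. First, its Proposition 4 bounds $-\sum_c\phi_c(x)\log\pi_c$ by $\log_2k$, treating a cross-entropy as an entropy. In fact, with hard labels and $g=0$, the loss on the rarest class is $\log(1/\pi_{\min})$, which can be arbitrarily large even for $k=2$. Subtracting $\mathsf{KL}(\phi\|\pi)$, a familiar kind of normalization in M-estimation, removes this term. Second, the final simplification in its Proposition 6 replaces a term of order $d\sqrt{\log(d/\delta)/n}$ by one of order $\sqrt{d\log(1/\delta)/n}$, which requires a constant depending on $d$. Theorem 1 shows that the stated error bounds nevertheless hold with absolute constants.

**Vector-valued empirical processes:** Lemmas 3 and 4 are standard, and we claim no novelty for them. Chaining goes back to Kolmogorov and to Dudley (1967). Park & Muandet (2022) carry it out for functions with values in a Hilbert space. The dimension-free Hoeffding inequality and the use of $\cosh$ to prove it are found in Pinelis (1994). The inequality also follows from the dimension reduction of Kallenberg & Sztencel (1991), as explained by Juškevičius & Šileikis (2026). Our proof of it uses the chord argument of Hoeffding (1963). These two lemmas take the place of the results quoted in the original proof, notably Theorem 2.1 of Bartlett et al. (2005).

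## 4 Conclusion

The excess error of DRPR is controlled by the uniform deviation of one bounded vector-valued function that is Lipschitz in the embedding. This gives an elementary proof of the guarantee of Law et al. (2019), and a bound in which the dimension enters only through the radius and the covering numbers of the function space. We have not optimized the constant $C$, and we have not addressed their question of whether the factor $1/\pi_{\min}$ can be improved.

## A Auxiliary Result

**Lemma 4** (Hoeffding's inequality for vectors; Pinelis, 1994)**.** *Assume A1. For every bounded nonrandom $f:\mathcal X\to\mathbb R^m$ and every $t>0$,*

$$\mathbb P\Big(|Df|>\|f\|\sqrt{8t/n}\Big)\le2e^{-t}.$$

*Proof.* Let $b=\sqrt{2t/n}$. Fix $s\in\mathbb R^m$, and let $\xi$ be a random vector with $\mathbb E\xi=0$ and $|\xi|\le b$. The variable $W=|s|^2+2\langle s,\xi\rangle+b^2$ is at least $|s+\xi|^2$. It lies in the interval $[(|s|-b)^2,(|s|+b)^2]$, and its mean is the midpoint.

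The function $w\mapsto\cosh\sqrt w=\sum_{i\ge0}w^i/(2i)!$ is increasing and convex on $[0,\infty)$. Bounding it by its chord over this interval gives

$$\mathbb E\cosh|s+\xi|\le\mathbb E\cosh\sqrt W\le\frac{\cosh(|s|-b)+\cosh(|s|+b)}2=\cosh|s|\,\cosh b .$$

We may assume $\|f\|>0$. The vectors $\xi_i=b\,(f(X_i)-Pf)/(2\|f\|)$ are independent and centred, with $|\xi_i|\le b$. Apply the last display to each of them in turn, conditionally on the preceding ones. For $S=\sum_{i=1}^n\xi_i$, this gives

$$\mathbb E\cosh|S|\le(\cosh b)^n\le e^{nb^2/2}=e^t .$$

By Markov's inequality, $\mathbb P(|S|>2t)\le e^t/\cosh(2t)\le2e^{-t}$. Since $S=nb\,Df/(2\|f\|)$, this is the stated bound. $\square$
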